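# A direct proof of asymptotic stationarity for nonsmooth optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehlitz showed that every local minimizer of a locally Lipschitz continuous function subject to a generalized equation with closed graph is asymptotically Mordukhovich-stationary. His proof rests on the sum rule for limiting subgradients. We give a short proof which needs only compactness, Fermat's rule, and the definition of the limiting normal cone. Mordukhovich-stationarity and the pre-image rule under AM-regularity follow as corollaries. With one more variable, the same argument gives the decoupled version of the theorem, under an assumption weaker than the Aubin property.

## 1 Introduction

A local minimizer may have no Lagrange multiplier and still satisfy a multiplier rule up to a vanishing error along a sequence of nearby points. For standard nonlinear programs, such conditions and the associated constraint qualifications are studied in [1, 2]. Mehlitz [10] extended this theory to the program

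$$
f(x)\to\min\quad\text{subject to}\quad 0\in\Phi(x). \tag{P}
$$

Here and below, $f\colon\mathbb R^n\to\mathbb R$ is locally Lipschitz continuous, $\Phi\colon\mathbb R^n\rightrightarrows\mathbb R^m$ has a closed graph, and $M$ is the feasible set of (P). His main theorem [10, Theorem 3.2] states that every local minimizer of (P) is asymptotically Mordukhovich-stationary (AM-stationary).

The proof in [10] first shows that the solutions of a sequence of penalized problems converge to the given minimizer. These problems still have a nonsmooth objective and a nonsmooth constraint. Their solutions are therefore analyzed with the optimality condition [11, Proposition 5.3] and the limiting sum rule [11, Theorem 3.36], both of which are derived in [11] from the extremal principle.

Later treatments rely on sum rules as well. Kruger and Mehlitz [8, Theorem 4.1] use Ekeland's principle and the fuzzy sum rule to handle lower semicontinuous objectives in Banach spaces. They evaluate the objective and the constraint at different points, a distinction discussed in Example 3.3. De Marchi, Jia, Kanzow, and Mehlitz [5, Proposition 2.5] adapt the proof from [10] to composite problems. Their result can be applied to (P) by adding the indicator function of $\operatorname{gph}\Phi$ to $f$, but the sum rule is then needed to separate the two terms again. For smooth problems, an elementary penalty proof is available, see [6].

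We give a proof of that elementary kind for (P) in full generality. It combines two classical devices. The first is McShane's choice of a penalty parameter which keeps minimizers off the boundary of a small ball [9]. The second gives each nonsmooth object its own copy of the variable and penalizes the distance between the copies. This is the usual way to prove sum rules, see [7], [4, Section 1.8], and [3, Chapter 3].

The simplification comes from using both devices in one minimization. Inserting the usual proof of the sum rule into [10] would give two nested penalizations, each with its own proximal term and its own proof of convergence to a prescribed point. We observe that one application of McShane's argument confines all copies of the variable at once, and that *any* accumulation point of the resulting minimizers serves the purpose. No limit has to be identified, and no calculus rule is used.

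Section 2 collects the definitions. The main proof is in Section 3.1, and its consequences under AM-regularity are drawn in Section 3.2. Section 4 treats abstract constraints, and Section 5 concludes. None of the proofs uses a result from the references.

## 2 Notation and preliminaries

### 2.1 Basic notation

We follow the notation of [10]. Norms are Euclidean, and $\mathbb B_r(x)$ is the closed ball with center $x$ and radius $r$. We write $\operatorname{gph}$ for the graph and $\operatorname{epi}$ for the epigraph. For a set-valued mapping $\Upsilon$, the set $\limsup_{x\to\bar x}\Upsilon(x)$ consists of all limits of sequences $v_i\in\Upsilon(x_i)$ with $x_i\to\bar x$.

### 2.2 Variational analysis

Let $A$ be a closed set and $a\in A$. The tangent cone $\mathcal T_A(a)$ consists of all $d$ for which there are $t_i\searrow0$ and $d_i\to d$ with $a+t_id_i\in A$. The regular and limiting normal cones are

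$$
\widehat{\mathcal N}_A(a):=\{v\mid v^\top d\le0\ \text{for all } d\in\mathcal T_A(a)\},\qquad
\mathcal N_A(a):=\limsup_{a'\to a,\ a'\in A}\widehat{\mathcal N}_A(a').
$$

Both are empty at points outside $A$. The limiting subdifferential and coderivative are

$$
\begin{aligned}
\partial f(x)&:=\{\xi\mid(\xi,-1)\in\mathcal N_{\operatorname{epi}f}(x,f(x))\},\\
D^*\Phi(x,y)(\lambda)&:=\{v\mid(v,-\lambda)\in\mathcal N_{\operatorname{gph}\Phi}(x,y)\}.
\end{aligned}
$$

The following facts are standard. The main theorem needs only (a) and (b), which are Fermat's rule.

**Lemma 2.1.** *Let $A$ be closed and let $h$ be continuously differentiable.*

*(a) If $a$ is a local minimizer of $h$ on $A$, then $-\nabla h(a)\in\widehat{\mathcal N}_A(a)$.*

*(b) If $u$ is a local minimizer of $f+h$, then $(-\nabla h(u),-1)\in\widehat{\mathcal N}_{\operatorname{epi}f}(u,f(u))$.*

*(c) If $v_i\in\mathcal N_A(a_i)$ and $(a_i,v_i)\to(a,v)$, then $v\in\mathcal N_A(a)$.*

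*Proof.* (a) For $d\in\mathcal T_A(a)$ and associated $t_i,d_i$, we have $\nabla h(a)^\top d=\lim_i\,(h(a+t_id_i)-h(a))/t_i\ge0$.

(b) Apply (a) to $(u',\alpha)\mapsto h(u')+\alpha$ on $\operatorname{epi}f$.

(c) Choose $a_i'\in A$ and $v_i'\in\widehat{\mathcal N}_A(a_i')$ within distance $1/i$ of $a_i$ and $v_i$, respectively. Then $(a_i',v_i')\to(a,v)$. ∎

## 3 Asymptotic stationarity and its consequences

### 3.1 Asymptotic M-stationarity of local minimizers

**Definition 3.1** ([10, Definition 3.1]). A point $\bar x\in M$ is *AM-stationary* if there are sequences $x_i\to\bar x$, $y_i\to0$, $\varepsilon_i\to0$, and $\lambda_i\in\mathbb R^m$ such that

$$
\varepsilon_i\in\partial f(x_i)+D^*\Phi(x_i,y_i)(\lambda_i)\qquad\text{for all }i\in\mathbb N.
$$

**Theorem 3.2.** *Every local minimizer $\bar x$ of (P) is AM-stationary.*

*More precisely, let $r>0$ be such that $\bar x$ minimizes $f$ on $M\cap\mathbb B_r(\bar x)$, and let $L$ be a Lipschitz constant of $f$ on $\mathbb B_r(\bar x)$. Then, for each sufficiently large $k\in\mathbb N$, there are $x\in\mathbb B_r(\bar x)$, $y\in\mathbb B_r(0)$, and $\xi\in\partial f(x)$ with $\|\xi\|\le2L$ and*

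$$
\bar x-x-\xi\in D^*\Phi(x,y)(ky). \tag{3.1}
$$

*Proof.* The first assertion follows from the second by letting $r\searrow0$ and taking $\varepsilon:=\bar x-x$ and $\lambda:=ky$. To prove the second, consider the functions

$$
F_{j,k}(u,x,y):=f(u)+\frac j2\|x-u\|^2+\frac k2\|y\|^2+\frac12\|x-\bar x\|^2
$$

on the compact set

$$
Z:=\bigl\{(u,x,y)\bigm| y\in\Phi(x),\ \max(\|u-\bar x\|,\|x-\bar x\|,\|y\|)\le r\bigr\}.
$$

Let $S$ be the part of $Z$ where this maximum equals $r$.

*Step 1: choice of $k$.* The compact sets $S_k:=\{z\in S\mid F_{k,k}(z)\le f(\bar x)\}$ decrease as $k$ grows. A point lying in all of them would satisfy $u=x$ and $y=0$. This would give $x\in M$, $\|x-\bar x\|=r$, and $f(x)+r^2/2\le f(\bar x)$, contrary to the choice of $r$. Hence $S_k$ is empty for all large $k$. Fix such a $k$.

*Step 2: Fermat's rule.* For $j\ge k$, let $z_j=(u_j,x_j,y_j)$ minimize $F_{j,k}$ on $Z$. Then

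$$
F_{k,k}(z_j)\le F_{j,k}(z_j)\le F_{j,k}(\bar x,\bar x,0)=f(\bar x),
$$

so $z_j\notin S$, and the norm constraints in $Z$ are inactive at $z_j$. Put $\xi_j:=j(x_j-u_j)$. Applying Lemma 2.1(b) in the variable $u$ and Lemma 2.1(a) in the variables $(x,y)$, we get

$$
(\xi_j,-1)\in\widehat{\mathcal N}_{\operatorname{epi}f}(u_j,f(u_j)),\qquad
(\bar x-x_j-\xi_j,\,-ky_j)\in\widehat{\mathcal N}_{\operatorname{gph}\Phi}(x_j,y_j). \tag{3.2}
$$

*Step 3: the limit $j\to\infty$.* Comparing $z_j$ with $(x_j,x_j,y_j)\in Z$ gives

$$
\frac j2\|x_j-u_j\|^2\le f(x_j)-f(u_j)\le L\|x_j-u_j\|,
$$

so $\|\xi_j\|\le2L$. Along a subsequence, $(x_j,y_j,\xi_j)$ thus converges to some $(x,y,\xi)$ satisfying the stated bounds. Along the same subsequence, $u_j=x_j-\xi_j/j\to x$ and $f(u_j)\to f(x)$. By the definition of the limiting normal cone, (3.2) yields $\xi\in\partial f(x)$ and (3.1). ∎

Keeping $k$ fixed while $j\to\infty$ is what brings the subgradient and the coderivative to the same point $x$. Taking $j=k$ in (3.2) would give a condition at two nearby points. Such a condition is strictly weaker than AM-stationarity, as the data of [10, Example 3.7] show.

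**Example 3.3.** Let $f(x):=-|x|$, $\Phi(x):=[-x^2,\infty)$, and $\bar x:=0$. For every $i\in\mathbb N$,

$$
\partial f(1/i)+D^*\Phi(-1/i,-1/i^2)(i/2)=\{-1\}+\{1\}=\{0\},
$$

so the two-point condition holds. On the other hand, $D^*\Phi(x,y)(\lambda)$ is contained in $\{-2\lambda x\}$ and is empty for $\lambda<0$. Hence the elements of $\partial f(x)+D^*\Phi(x,y)(\lambda)$ are at most $-1$ if $x>0$, at least $1$ if $x<0$, and equal to $\pm1$ if $x=0$. Thus $\bar x$ is not AM-stationary.

### 3.2 Asymptotic regularity

Let $\mathcal M(x,y):=\bigcup_{\lambda\in\mathbb R^m}D^*\Phi(x,y)(\lambda)$.

**Definition 3.4** ([10, Section 3]). A point $\bar x\in M$ is *M-stationary* if $0\in\partial f(\bar x)+\mathcal M(\bar x,0)$. It is *AM-regular* if

$$
\limsup_{x\to\bar x,\ y\to0}\mathcal M(x,y)\subset\mathcal M(\bar x,0).
$$

The next two results recover [10, Theorems 3.9 and 3.16].

**Corollary 3.5.** *Every AM-regular local minimizer $\bar x$ of (P) is M-stationary.*

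*Proof.* Apply Theorem 3.2 with radii $r_i\searrow0$ and a common constant $L$. This gives $x_i\to\bar x$, $y_i\to0$, and a bounded sequence $\xi_i\in\partial f(x_i)$ with $\bar x-x_i-\xi_i\in\mathcal M(x_i,y_i)$. Let $\xi$ be an accumulation point of $\{\xi_i\}$. Then $\xi\in\partial f(\bar x)$ by Lemma 2.1(c), and $-\xi\in\mathcal M(\bar x,0)$ by AM-regularity. ∎

**Corollary 3.6.** *Every $\bar x\in M$ satisfies*

$$
\mathcal N_M(\bar x)\subset\limsup_{x\to\bar x,\ y\to0}\mathcal M(x,y).
$$

*In particular, $\mathcal N_M(\bar x)\subset\mathcal M(\bar x,0)$ if $\bar x$ is AM-regular.*

*Proof.* Let $G$ be the closure of $\operatorname{gph}\mathcal M$. We must show that $(\bar x,0,v)\in G$ for all $v\in\mathcal N_M(\bar x)$. Since $G$ is closed, it suffices to prove $(a,0,v)\in G$ for all $a\in M$ near $\bar x$ and $v\in\widehat{\mathcal N}_M(a)$.

Fix $\delta>0$ and put $g(x):=\delta\|x-a\|-v^\top x$. Then $a$ is a local minimizer of $g$ on $M$. Otherwise there would be points $a_i\to a$ in $M$ with $v^\top(a_i-a)>\delta\|a_i-a\|$. Any accumulation point $d$ of $(a_i-a)/\|a_i-a\|$ would then be a tangent vector with $v^\top d\ge\delta$, which is impossible.

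By the triangle inequality, $(d,\delta\|d\|-v^\top d)$ is tangent to $\operatorname{epi}g$ at each of its points, for every $d\in\mathbb R^n$. This vector therefore has nonpositive inner product with all regular normals to $\operatorname{epi}g$, and hence with all limiting normals. For $\xi\in\partial g(x)$, we obtain $(\xi+v)^\top d\le\delta\|d\|$ for all $d$, that is, $\|\xi+v\|\le\delta$.

Now apply Theorem 3.2 to $g$ at $a$ with some $r\le\delta$. We find $x\in\mathbb B_\delta(a)$, $y\in\mathbb B_\delta(0)$, and an element $a-x-\xi$ of $\mathcal M(x,y)$ within distance $2\delta$ of $v$. Since $\delta$ was arbitrary, $(a,0,v)\in G$. ∎

**Remark 3.7.** Let $A\subset\mathbb R^n$ be closed and $\operatorname{gph}\Phi=A\times\mathbb R^m$. Then $\mathcal M(x,y)=\mathcal N_A(x)$, and every point of $A$ is AM-regular by Lemma 2.1(c). Corollary 3.5 gives $0\in\partial f(\bar x)+\mathcal N_A(\bar x)$ at each local minimizer of $f$ on $A$. This is the Lipschitzian case of [11, Proposition 5.3], which the proof in [10] takes as an input.

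## 4 Decoupling of abstract constraints

We now consider the problem

$$
f(x)\to\min\quad\text{subject to}\quad 0\in\Gamma(x),\quad x\in C, \tag{Q}
$$

where $\Gamma\colon\mathbb R^n\rightrightarrows\mathbb R^\ell$ has a closed graph and $C\subset\mathbb R^n$ is closed. In this section, $M$ denotes the feasible set of (Q).

**Definition 4.1** ([10, Definition 4.1]). A point $\bar x\in M$ is *dAM-stationary* if there are sequences $x_i\to\bar x$, $y_i\to0$, $\varepsilon_i\to0$, and $\lambda_i\in\mathbb R^\ell$ such that

$$
\varepsilon_i\in\partial f(x_i)+D^*\Gamma(x_i,y_i)(\lambda_i)+\mathcal N_C(x_i)\qquad\text{for all }i\in\mathbb N.
$$

By [10, Theorem 4.2], a local minimizer $\bar x$ of (Q) is dAM-stationary if $\Gamma$ has the *Aubin property* at $(\bar x,0)$. This means that, for some $\kappa>0$ and some open neighborhoods $U$ of $\bar x$ and $V$ of $0$,

$$
\Gamma(x)\cap V\subset\Gamma(x')+\kappa\|x-x'\|\,\mathbb B_1(0)\qquad\text{for all }x,x'\in U.
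$$

The proof in [10] uses a different penalty function and subdifferential estimates for the distance to a moving set. We instead add one more copy of the variable to the proof of Theorem 3.2. This requires only the usual qualification condition of the limiting calculus,

$$
D^*\Gamma(\bar x,0)(0)\cap\bigl(-\mathcal N_C(\bar x)\bigr)=\{0\}. \tag{4.1}
$$

The next lemma is the easy half of the Mordukhovich criterion [11, Theorem 4.10]. We include its proof for completeness.

**Lemma 4.2.** *If $\bar x\in M$ and $\Gamma$ has the Aubin property at $(\bar x,0)$, then $D^*\Gamma(\bar x,0)(0)=\{0\}$. In particular, (4.1) holds.*

*Proof.* Let $(x,y)\in\operatorname{gph}\Gamma\cap(U\times V)$ and $(p,q)\in\widehat{\mathcal N}_{\operatorname{gph}\Gamma}(x,y)$. For small $t>0$, choose $y_t\in\Gamma(x+tp)$ with $\|y_t-y\|\le\kappa t\|p\|$. Let $e$ be an accumulation point of $(y_t-y)/t$ as $t\searrow0$. Then $(p,e)\in\mathcal T_{\operatorname{gph}\Gamma}(x,y)$, so $\|p\|^2\le-q^\top e\le\kappa\|p\|\|q\|$. The resulting estimate $\|p\|\le\kappa\|q\|$ passes to limiting normals at $(\bar x,0)$. Taking $q=0$ there proves the claim. ∎

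Condition (4.1) is strictly weaker than the Aubin property, since it holds for every $\Gamma$ when $C=\mathbb R^n$.

**Theorem 4.3.** *Every local minimizer $\bar x$ of (Q) satisfying (4.1) is dAM-stationary.*

*More precisely, let $L$ be a Lipschitz constant of $f$ near $\bar x$. For each sufficiently small $r>0$, there are $k\in\mathbb N$, $x\in\mathbb B_r(\bar x)$, $y\in\mathbb B_r(0)$, and $\xi\in\partial f(x)$ with $\|\xi\|\le2L$ and*

$$
\bar x-x-\xi\in D^*\Gamma(x,y)(ky)+\mathcal N_C(x). \tag{4.2}
$$

*Proof.* As before, it suffices to prove the second assertion. For all sufficiently small $r>0$,

$$
x\in\mathbb B_r(\bar x),\quad y\in\mathbb B_r(0),\quad \eta\in\mathcal N_C(x),\quad -\eta\in D^*\Gamma(x,y)(0)\quad\Longrightarrow\quad\eta=0. \tag{4.3}
$$

Indeed, counterexamples for $r\searrow0$ could be normalized to $\|\eta\|=1$, and by Lemma 2.1(c) an accumulation point would violate (4.1). Let $r$ be so small that (4.3) holds, $f$ is $L$-Lipschitz on $\mathbb B_r(\bar x)$, and $\bar x$ minimizes $f$ on $M\cap\mathbb B_r(\bar x)$. Consider

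$$
H_{j,k}(u,w,x,y):=F_{j,k}(u,x,y)+\frac j2\|x-w\|^2
$$

on the compact set

$$
Z:=\bigl\{(u,w,x,y)\bigm| w\in C,\ y\in\Gamma(x),\ \max(\|u-\bar x\|,\|w-\bar x\|,\|x-\bar x\|,\|y\|)\le r\bigr\},
$$

and let $S$ be the part of $Z$ where the maximum equals $r$.

A common point of the decreasing compact sets $\{z\in S\mid H_{k,k}(z)\le f(\bar x)\}$ would satisfy $u=w=x$ and $y=0$. This would give $x\in M\cap\mathbb B_r(\bar x)$ and $f(x)+r^2/2\le f(\bar x)$, which is impossible. We can thus fix $k$ for which this set is empty.

For $j\ge k$, let $z_j=(u_j,w_j,x_j,y_j)$ minimize $H_{j,k}$ on $Z$. Since $H_{k,k}(z_j)\le H_{j,k}(z_j)\le f(\bar x)$, we have $z_j\notin S$. Put $\xi_j:=j(x_j-u_j)$ and $\eta_j:=j(x_j-w_j)$. Lemma 2.1, applied separately in $u$, $w$, and $(x,y)$, gives

$$
\begin{gathered}
(\xi_j,-1)\in\widehat{\mathcal N}_{\operatorname{epi}f}(u_j,f(u_j)),\qquad \eta_j\in\widehat{\mathcal N}_C(w_j),\\
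(\bar x-x_j-\xi_j-\eta_j,\,-ky_j)\in\widehat{\mathcal N}_{\operatorname{gph}\Gamma}(x_j,y_j).
\end{gathered} \tag{4.4}
$$

Comparing $z_j$ with $(x_j,w_j,x_j,y_j)\in Z$ yields $\|\xi_j\|\le2L$, as in Step 3 above. Moreover, $\frac j2\|x_j-w_j\|^2\le f(\bar x)-f(u_j)\le Lr$. After passing to a subsequence, we therefore have $(x_j,y_j,\xi_j)\to(x,y,\xi)$ and $u_j,w_j\to x$. In particular, $\xi\in\partial f(x)$.

Suppose that $\|\eta_j\|\to\infty$ along a further subsequence. Dividing the last two inclusions in (4.4) by $\|\eta_j\|$ and taking an accumulation point, we find a unit vector $\eta\in\mathcal N_C(x)$ with $-\eta\in D^*\Gamma(x,y)(0)$. This contradicts (4.3). Hence $\{\eta_j\}$ is bounded, and (4.4) yields (4.2) along a subsequence on which $\eta_j$ converges. ∎

Following [10, Definition 4.4], put $\widetilde{\mathcal M}(x,y):=\bigcup_{\lambda\in\mathbb R^\ell}D^*\Gamma(x,y)(\lambda)+\mathcal N_C(x)$, and call $\bar x\in M$ *dAM-regular* if

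$$
\limsup_{x\to\bar x,\ y\to0}\widetilde{\mathcal M}(x,y)\subset\widetilde{\mathcal M}(\bar x,0).
$$

By Lemma 4.2, the next result contains [10, Theorems 4.6 and 4.7].

**Corollary 4.4.** *Let $\bar x\in M$ be dAM-regular and satisfy (4.1). Then $\mathcal N_M(\bar x)\subset\widetilde{\mathcal M}(\bar x,0)$. If $\bar x$ is also a local minimizer of (Q), then $0\in\partial f(\bar x)+\widetilde{\mathcal M}(\bar x,0)$.*

*Proof.* Implication (4.3) was derived from (4.1) alone, and it shows that (4.1) holds at every $a\in M$ near $\bar x$. The proofs of Corollaries 3.5 and 3.6 therefore apply word for word, with $\widetilde{\mathcal M}$ in place of $\mathcal M$ and Theorem 4.3 in place of Theorem 3.2. ∎

## 5 Conclusions

AM-stationarity of local minimizers follows from the definitions by minimizing one function with two penalty parameters. The first parameter is fixed by compactness, and the second tends to infinity. The proof also preserves the form of the multiplier and the residual found in [10], namely $\lambda=ky$ and $\varepsilon=\bar x-x$. An additional copy of the variable handles abstract constraints, where (4.1) replaces the Aubin property. The argument depends on the compactness of closed balls, so it does not replace the infinite-dimensional analysis of [8].
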